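# Two Entropies for Sieve Empirical Likelihood and the Limits of Adaptation to Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A regression model specified by conditional equations has two entropies: the entropy $d$ of the regression functions, and the entropy $V$ of the possible patterns of inhomogeneity. The usual general risk bounds add them. We construct a sieve empirical likelihood for which they do not add. For independent observations and any number of possibly discontinuous equations, it satisfies a finite sample likelihood ratio inequality. In dominated convex models, its maximizer has error of order $d$ in a modified Hellinger divergence that involves $V$ only through $d/V$. For every such model, this divergence gives the local minimax threshold for recovering a two-valued regression function. We apply the theory to conditionally symmetric errors whose support has an unknown width and an edge of order $a\in[1,2)$. For a regular design, and Hölder regression and scale functions with entropy exponents $w\le v$, the minimax $L_1$ rate is $n^{-(2+v)/\{(a+v)(2+w)\}}$. In this model, the rate for known scale is attainable if and only if the scale function is at least as smooth as the regression function.

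Key words: adaptation, conditional equations, heteroscedasticity, metric entropy, minimax rate, non-regular regression, sieve empirical likelihood

## 1. Introduction

Let independent responses $Y_1,\ldots,Y_n$ be observed at design points $x_1,\ldots,x_n$. If their densities are known up to a regression function $\theta\in\Theta$, one principle governs the attainable accuracy. The squared Hellinger error, summed over the observations, is of the order of the entropy $d$ of $\Theta$ at the relevant resolution (Le Cam, 1973; Birgé, 1983; Wong & Shen, 1995). This holds in regular and non-regular problems alike.

Often we know only that the true function $\theta_o$ satisfies conditional equations

$$E[G(Y,\theta_o(X))\mid X]=0. \tag{1}$$

Zhang & Gijbels (2003) asked whether a non-parametric likelihood for (1) can keep the properties of a parametric one, beginning with the entropy principle. They also asked that it adapt to inhomogeneous errors, as the estimators of Carroll (1982) and Robinson (1987) do in linear regression. For their sieve empirical likelihood (SEL) they obtained the optimal rate when the entropy exponent of $\Theta$ is at most $1/4$. That result assumes a Lipschitz $G$, and a conditional covariance that is Lipschitz and bounded away from zero.

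The obstacle to a general answer is that (1) contains infinitely many constraints, and the informative ones depend on the unknown error laws. This brings in a second entropy $V$, that of the instruments or error laws we are prepared to consider. Maximizing over all of them leads to bounds of order $d+V$. Ignoring them removes $V$, but can lose a power of $n$. This paper studies what $V$ really costs.

Our likelihood keeps one constraint for each pair of competing regression functions. That constraint is selected through the *difference* between the two sets of equations, which is usually much less variable than either set. The main results are as follows.

(*a*) Under independence alone, the likelihood satisfies a uniform ratio inequality and gives confidence sets that are valid in finite samples (theorem 1).

(*b*) In dominated convex models, its maximizer has error of order $d$ in a divergence $\omega_\rho$ with $\rho=\min(1,d/V)$ (theorem 2). In every such model, $\omega_\rho$ determines when a two-valued regression function can be recovered uniformly over a Hellinger neighbourhood (theorem 3).

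(*c*) Suppose the errors are symmetric on $[-\sigma(x),\sigma(x)]$, with mass at least of order $b^a$ within distance $b$ of the edge, where $1\le a<2$. For a regular design, and Hölder classes of $\theta$ and $\sigma$ with entropy exponents $w\le v$, the minimax rate is

$$n^{-(2+v)/\{(a+v)(2+w)\}} \tag{2}$$

(theorem 4). The estimator uses neither $a$ nor the shapes of the error laws.

For example, take uniform errors, one predictor, a twice differentiable $\theta$ and a Lipschitz $\sigma$. Least squares has rate $n^{-2/5}$, and adding the entropies gives $n^{-1/2}$. The minimax rate is $n^{-3/5}$, while a known $\sigma$ would allow $n^{-2/3}$.

We now review related work. Efficiency for finite dimensional parameters in (1) is well understood under regularity conditions (Chamberlain, 1987; Ai & Chen, 2003; Kitamura *et al.*, 2004; Otsu, 2011). For unknown functions, the general bounds of Chen & Pouzo (2012) and Dikkala *et al.* (2020) contain the complexity of the instruments alongside that of $\Theta$. The $\rho$-estimators of Baraud *et al.* (2017) cover non-regular errors, but they model the error law and pay for its entropy. Foster & Syrgkanis (2023) reduce the effect of a nuisance parameter to higher order when the risk is smooth and orthogonal. No smoothness of this kind is assumed here.

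For non-regular errors, Jirak *et al.* (2014) adapt to the order of the edge in one-sided regression. When $a=1$ and $w=0$, the exponent in (2) is the one found by Reiß & Selk (2017) for linear functionals of a support boundary. Gupta *et al.* (2023) and Compton & Valiant (2025) study finite sample adaptation for a single centre of symmetry.

Several of our tools are borrowed. Pairwise tests between convex sets come from Le Cam and Birgé, and complexity weights from Barron & Cover (1991). Markov's inequality is applied to a split likelihood as in Wasserman *et al.* (2020), and to products of empirical likelihood factors as in Waudby-Smith & Ramdas (2024). One lower bound uses the soft covering argument of Wyner (1975), in the form given by Cuff (2013).

Section 2 defines the likelihood and the divergence, and section 3 states the theorems. Section 4 treats quantile and mean regression, and section 5 discusses limitations. Conditions and proofs are in the appendices.

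We write $Ph=\int h\,dP$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbol $I(\cdot)$ denotes an indicator and $\top$ a transpose. Positive constants $c$ and $C$ may change from line to line and depend only on the constants in the stated conditions.

## 2. Sieve empirical likelihood

### 2.1. Definition

The design is fixed; a random design is handled by conditioning. Let $P_i$ be the law of $Y_i$. For each possible value $\vartheta$ of the regression function, let $M(\vartheta)$ be a non-empty set of laws. The model is

$$P_i\in M(\theta_o(x_i)),\quad 1\le i\le n,\qquad \theta_o\in\Theta. \tag{3}$$

Under (1), $M(\vartheta)=\{P:PG(\cdot,\vartheta)=0\}$. Here $G$ may have infinitely many components, as it does when it expresses symmetry about $\vartheta$.

Take a countable family of non-empty *cells* $\Theta_j\subset\Theta$, which may overlap, with weights satisfying $\sum_je^{-d_j}\le1$. Let $M_{ji}$ be the convex hull of $\bigcup_{\theta\in\Theta_j}M(\theta(x_i))$.

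A *multiplier* for the ordered pair $(j,k)$ is a triple $\lambda=(f,g,\rho)$. It consists of a number $\rho\in[0,1]$ and functions $f_i>-1$ and $|g_i|\le1/8$ of the response, $1\le i\le n$, such that

$$Qf_i\le0\quad\text{for all }Q\in M_{ki}, \tag{4}$$

$$P\frac{f_i}{1+f_i}\ge\rho\,Pg_i\quad\text{for all }P\in M_{ji}. \tag{5}$$

By (4), a large product of the factors $1+f_i(Y_i)$ is evidence against cell $k$. By (5), the mean of $\rho g_i$ is a lower bound for the strength of this evidence when cell $j$ is true.

For single functions $\theta_j$ and $\theta_k$, the prototype is $f_i=\alpha_i^\top G(y,\theta_k(x_i))$, as in the empirical likelihood of Owen (1988). One can then take

$$\rho g_i=\alpha_i^\top\{G(y,\theta_k(x_i))-G(y,\theta_j(x_i))\}-2f_i^2,$$

provided $|f_i|\le1/2$ and $|g_i|\le 1/8$. The subtracted equation has mean zero under $\theta_j$ and cancels most of the noise in $f_i$. This is what allows a small $\rho$.

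For each pair $(j,k)$, fix a countable set $\Lambda_{jk}$ of multipliers with weights satisfying $\sum_\lambda e^{-V_\lambda}\le1$. We always adjoin the null multiplier $(0,0,0)$, which needs no weight. Split the indices into two sets $N_1$ and $N_2$ by independent fair coin tosses.

*Step 1.* For each $(j,k)$, choose $\hat\lambda=(\hat f,\hat g,\hat\rho)\in\Lambda_{jk}$ to maximize, within 1,

$$S(\lambda)=\rho\Big\{\sum_{i\in N_1}(g_i-3g_i^2)(Y_i)-V_\lambda\Big\}.$$

*Step 2.* Put $\ell_{jk}=\sum_{i\in N_2}\log\{1+\hat f_i(Y_i)\}$, and define the log-SEL ratio by

$$l(\theta)=-\sup_{k:\,\theta\in\Theta_k}\ \sup_j\,(\ell_{jk}-d_j-d_k)_+ .$$

A *SEL estimator* is any $\hat\theta\in\Theta$ with $l(\hat\theta)\ge\sup_\Theta l-1$.

### 2.2. The divergence and its quadratic approximation

For a law $P$, sets of laws $M$ and $M'$, and $0<\rho\le1$, define

$$\omega_\rho(P;M,M')=\min\Big[\rho,\ \inf_{P'\in M,\ Q\in M'}\{H^2(P',Q)+\rho H^2(P,P')\}\Big]. \tag{6}$$

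Thus $P$ may first move to a law in $M$ at the reduced price $\rho$, and then crosses to $M'$ at full price. If $P\in M$, then $\omega_1$ is within a factor 2 of $\inf_{Q\in M'}H^2(P,Q)$.

**Proposition 1**

(*i*) *Let $M(\vartheta)$ be defined by a finite dimensional $G$ with $\|G\|\le1$, and let $P\in M(\vartheta)$. Write $G'=G(\cdot,\vartheta')$ and $B=G'-G(\cdot,\vartheta)$. Put $m=PG'$, $U=PG'G'^\top$ and $\Omega=PBB^\top$. Then, for every unit vector $\alpha$,*

$$\omega_\rho(P;M(\vartheta),M(\vartheta'))\ge\frac1{16}\min\Big\{\frac{(\alpha^\top m)^2}{\alpha^\top(U+\Omega/\rho)\alpha},\ \rho|\alpha^\top m|\Big\}.$$

(*ii*) *Let $M(\vartheta)$ consist of the laws symmetric about $\vartheta$, and let $P^{+z}$ denote $P$ shifted by $z$. Then, for every integer $1\le k\le\rho^{-1/2}$,*

$$\omega_\rho(P;M(\vartheta),M(\vartheta+\Delta))\ge\frac\rho8H^2(P,P^{+2k\Delta}).$$

In (*i*), the supremum of the first term over $\alpha$ is $m^\top(U+\Omega/\rho)^{-1}m$. This is the extended generalized least squares criterion of Zhang & Gijbels (2003), with $U$ replaced by $U+\Omega/\rho$. In regular problems $\Omega\to0$ as $\vartheta'\to\vartheta$, so for fixed $\rho$ the modification vanishes locally.

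Part (*ii*) suggests a different behaviour in non-regular problems. If $H^2(P,P^{+z})\asymp|z|^a$ with $a<2$, the bound is of order $|\Delta|^a\rho^{1-a/2}$ for small $\Delta$. The dependence on $\rho$ now persists as $\Delta\to0$.

## 3. Risk bounds

### 3.1. General setting

Define

$$\Gamma(j,k)=\sup_{\lambda\in\Lambda_{jk}}\rho\Big\{\frac12\sum_{i=1}^nP_i(g_i-5g_i^2)-2V_\lambda\Big\}.$$

**Theorem 1**

*Let the observations be independent and satisfy* (3). *Fix $t>0$ and a cell $\Theta_j$ containing $\theta_o$. Then $l(\theta_o)\ge-t$ with probability at least $1-e^{-t}$. With probability at least $1-4e^{-t}$, this holds together with*

$$l(\theta)\le-\Gamma(j,k)+d_j+4d_k+3t+1\quad\text{for all }k\text{ and all }\theta\in\Theta_k .$$

*On the latter event, every cell $\Theta_k$ containing $\hat\theta$ satisfies*

$$\Gamma(j,k)\le d_j+4d_k+4t+2. \tag{7}$$

In particular, $\{\theta:l(\theta)\ge-t\}$ is a confidence set of level $1-e^{-t}$, and (7) holds for all its members. The weight $V_\lambda$ enters only after multiplication by $\rho$.

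The next theorem identifies what well chosen multipliers achieve. Take a countable family of *working laws* $(P_1^\eta,\ldots,P_n^\eta)$ with weights satisfying $\sum_\eta e^{-V_\eta}\le1$. They need not satisfy (3), and need not include the truth. Put

$$V=\inf_\eta\Big\{V_\eta+\sum_{i=1}^nH^2(P_i,P_i^\eta)\Big\}.$$

If the working laws are nets of a class containing the truth, $V$ is bounded by the solution of the usual entropy equation for that class.

**Theorem 2**

*Suppose the model is convex and dominated, as in condition* (**C**) *of appendix A. There are sets $\Lambda_{jk}$, depending only on the model, the cells and the weighted working laws, with the following property. On the latter event of theorem 1, for every cell $\Theta_k$ containing $\hat\theta$ and every $\rho\in(0,1]$,*

$$\sum_{i=1}^n\omega_\rho(P_i;M_{ji},M_{ki})\le C(d_j+d_k+t+1+\rho V). \tag{8}$$

*The constant $C$ is universal.*

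Suppose $d_j,d_k,t\le d$ and $d\ge1$. The choice $\rho=1$ gives a Hellinger bound of order $d+V$, which is the classical form. The choice $\rho=\min(1,d/V)$ gives a bound of order $d$. The estimator does not need to know $V$.

*Remark 1.* Suppose $M_{ki}$ consists of all dominated laws that satisfy finitely many equations $QG=0$, and that $0$ is interior to the set of possible means of $G$. Then the bounded function $f_i$ constructed for theorem 2 can be replaced by one of the form $\alpha^\top G$. Indeed, a supergradient $\alpha$ at $0$ of the concave function $z\mapsto\sup\{Qf_i:QG=z\}$ satisfies $f_i\le\alpha^\top G$ almost everywhere. The replacement therefore preserves (4) and (5). See Larsson *et al.* (2025) for general results of this type.

For the converse, let $n=dN$ and divide the design into $d$ blocks of $N$ points. Let $\Theta$ consist of the $2^d$ functions that equal 0 or 1 on each block. The *risk* of an estimator is the expected fraction of blocks on which it is wrong.

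**Theorem 3**

(*i*) *Assume* (**C**). *Let $P\in M(0)$, $d\le V\le n$ and $\omega=\omega_{d/V}(P;M(0),M(1))$. Consider all laws satisfying* (3) *and $\sum_iH^2(P_i,P)\le V$. The minimax risk over these laws is at most $Cd/(n\omega)$, with $C$ universal. It is at least $1/4$ if $n\omega<d/8$.*

(*ii*) *For $s=0,1$, let $P^{(s)},R^{(s)}\in M(s)$ and $\bar P^{(s)}=\pi P^{(s)}+(1-\pi)R^{(s)}$, where $64/N\le\pi<1$. With $\mathrm{KL}$ the Kullback–Leibler divergence, put*

$$J=\max_s\{\pi\,\mathrm{KL}(P^{(s)},\bar P^{(s)})+(1-\pi)\mathrm{KL}(R^{(s)},\bar P^{(s)})\}.$$

*If $NH^2(\bar P^{(0)},\bar P^{(1)})\le1/16$, there is a family of at most $\exp\{C(d+nJ)\}$ laws satisfying* (3) *over which the minimax risk is at least $1/4$. Under each of them, a block with value $s$ has between $\pi N/2$ and $2\pi N$ positions assigned the law $P^{(s)}$, and the remaining positions are assigned $R^{(s)}$.*

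Part (*i*) shows that, for every convex dominated model, accurate recovery in this problem is possible exactly when $n\omega_{d/V}$ is large compared with $d$. Its use of a neighbourhood resembles the formulation of Balakrishnan *et al.* (2023).

Part (*ii*) shows that the same obstruction can arise with a finite, exactly specified list of laws. Suppose $M(0)$ is defined by equations, $n\omega<d/8$, and the infimum in (6) is approached with $P'\ge P/2$. Take $\pi=1/2$, $P^{(0)}=P$, $R^{(0)}=2P'-P$ and $P^{(1)}=R^{(1)}=Q$. Then $J\le6H^2(P,P')$, so the list has entropy $O(V)$. At least a quarter of the observations in every zero block have the law $P$ itself. They do not permit recovery, because their positions cannot be learned.

### 3.2. Symmetric errors with unknown scale

Consider $Y_i=\theta_o(x_i)+e_i$ with $e_i$ symmetric, the restriction in example 1 of Zhang & Gijbels (2003). Suppose $|e_i|\le\sigma(x_i)$ for an unknown $\sigma$ in a class $\mathcal S$, and

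$$\Pr\{e_i\ge\sigma(x_i)-b\}\ge c_ob^a,\qquad0<b\le1. \tag{9}$$

Apart from this, the error laws may vary arbitrarily with $i$. Let $\Theta$ and $\mathcal S$ have uniform entropy exponents $w>0$ and $v>0$. Put

$$v^*=\max(v,w),\qquad\epsilon_n=n^{-(2+v^*)/\{(a+v^*)(2+w)\}}.$$

**Theorem 4**

(*i*) *Let $1\le a\le2$, and assume the error and entropy conditions* (**S1**) *and* (**S2**). *There is a SEL estimator, depending only on $\Theta$, $\mathcal S$ and the design, such that*

$$E\,\frac1n\sum_{i=1}^n|\hat\theta(x_i)-\theta_o(x_i)|\le C\epsilon_n .$$

(*ii*) *Let $1\le a<2$. Let the design be a regular grid and the classes be Hölder balls, as in* (**S3**). *For large $n$, every estimator has maximal risk at least $c\epsilon_n$ in this loss. This holds even if it is known that $e_i=\sigma(x_i)Z_i$, where the $Z_i$ have density $q_a(z)=\frac a2(1-|z|)^{a-1}$ on $(-1,1)$.*

With known scale, the rate is $n^{-1/(a+w)}$. For $1\le a<2$, theorem 4 shows that this rate survives ignorance of $\sigma$ if and only if $v\le w$. When $v>w$, the minimax rate is still polynomially faster than both the regular rate $n^{-1/(2+w)}$ and the rate $n^{-1/(a+v)}$ obtained by adding entropies.

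*Remark 2.* The proof also covers linear regression of fixed dimension with bounded regressors and coefficients, provided $\Theta$ contains the constants in $[0,1]$. The lower bound is then $cn^{-(2+v)/\{2(a+v)\}}$, and the upper bound exceeds it by a factor of order $\sqrt{\log n}$. Hence, for $1\le a<2$, no finite Hölder smoothness of $\sigma$ restores the rate $n^{-1/a}$. Carroll's adaptivity therefore does not extend to these symmetric errors.

## 4. Examples

In this section, and in the proof of theorem 4, $\theta$ is real-valued and we use the following cells. Fix an integer $m_n\ge\log_2n$. For $0\le m\le m_n$, cover $\Theta$ by $N(2^{-m},\Theta)$ balls of radius $2^{-m}$ in the norm $\max_i|\theta(x_i)|$, where the covering number $N(\cdot,\Theta)$ is assumed finite. Give each ball the weight $\log N(2^{-m},\Theta)+m+1$. There are finitely many cells, so $\hat\theta$ can be chosen measurably.

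Fix one of these radii $r$, and let $\Theta_j\ni\theta_o$ and $\Theta_k\ni\hat\theta$ be cells of radius $r$. With probability at least $1-4e^{-t}$, (7) gives

$$\Gamma(j,k)\le CD,\qquad D=\log N(r,\Theta)+\log(1/r)+t+1. \tag{10}$$

Let $I_{ji}$ be the smallest closed interval containing $\{\theta(x_i):\theta\in\Theta_j\}$, and let $\gamma_i$ be the distance between $I_{ji}$ and $I_{ki}$. Then

$$|\hat\theta(x_i)-\theta_o(x_i)|\le\gamma_i+4r. \tag{11}$$

The bounds (12) and (13) below hold on the event (10). They are proved in appendix B.

*Example 1 (Regression quantiles).* Let $G=I(Y\le\vartheta)-\tau$, with no further assumption on the laws. Let $m_i$ be the $P_i$-probability of the gap between $I_{ji}$ and $I_{ki}$. This measures the error on the probability scale, so it accounts for the local spread of the errors. For any family $\mathcal A$ of subsets of $\{1,\ldots,n\}$, there are multipliers such that

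$$\sum_{i\in A}m_i\le C\big\{\sqrt{|A|D}+\log|\mathcal A|\big\}\quad\text{for all }A\in\mathcal A. \tag{12}$$

The sets $A$ may be the possible regions of small noise. Adding the entropies would give $\sqrt{|A|(D+\log|\mathcal A|)}$. By (12), ignorance of the region costs only a constant factor as long as $\log|\mathcal A|\le\sqrt{|A|D}$.

The last term in (12) cannot be dropped in general. Take $\tau=1/2$ and $m\le1/4$, and consider the following laws on $\{-1,1/2,2\}$:

$$P^{(0)}=(\tfrac12,m,\tfrac12-m),\quad P^{(1)}=(\tfrac12-m,m,\tfrac12),\quad R^{(0)}=R^{(1)}=(\tfrac12,0,\tfrac12).$$

Here $H^2(\bar P^{(0)},\bar P^{(1)})\le2\pi^2m^2$ and $J\le\pi m\{\log(1/\pi)+2\}$. Suppose $\pi n\ge64d$ and $n\pi m\le\sqrt{nd}/6$. Theorem 3(*ii*) gives a family $\mathcal A$ of sets of size at most $2\pi n$, with $\log|\mathcal A|\le C\{d+n\pi m\log(e/\pi)\}$. Every estimator has $E\sum_{i\in A}m_i\ge n\pi m/8$ for some law and some $A\in\mathcal A$. This is much larger than $\sqrt{|A|d}$ when $n\pi m^2$ is much larger than $d$.

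*Example 2 (Mean regression).* Fix $q>2$ and $K\ge1$. Let $M(\vartheta)$ consist of the laws with mean $\vartheta$ and $\|Y-\vartheta\|_q\le K\|Y-\vartheta\|_2<\infty$. The standard deviations $\sigma_i$ are unrestricted. For any finite set $\mathcal S$ of positive vectors $(s_1,\ldots,s_n)$, there are multipliers such that

$$\sum_{i=1}^n\min\{u_i^2,\ \rho u_i^{q/(q-1)}\}\le C(D+\rho\log|\mathcal S|),\qquad u_i=\min(1,\gamma_i/s_i). \tag{13}$$

This holds for all $\rho\in(0,1]$ and all $s\in\mathcal S$ with $s_i\ge\sigma_i+2r$ for every $i$. The constant depends only on $q$ and $K$, and not on any ratio of variances.

Take $\rho=D/(D+\log|\mathcal S|)$. The standardized errors $u_i$ then split into two groups. In the first, $\sum u_i^2\le CD$, the order expected of generalized least squares with known weights. In the second, $\sum u_i^{q/(q-1)}\le C(D+\log|\mathcal S|)$.

If $\Theta$ is bounded and the variances have a known bound, one constant vector $s$ suffices. When $\log N(r,\Theta)\le Cr^{-w}$, (13) then gives the empirical $L_2$ rate $n^{-1/(2+w)}$ for every $w>0$.

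## 5. Discussions

### 5.1. Limitations

The estimator searches over pairs of cells, and we do not claim that it can be computed efficiently. It differs from the kernel estimator of Zhang & Gijbels (2003), about which nothing new is proved here. The bounds hold up to constants, so they do not imply first order efficiency.

Theorem 3 concerns neighbourhoods and unfavourable families of a given entropy. A particular class with more structure may allow a better bound than (8). Theorem 4 is sharp for the Hölder classes themselves, but it leaves open the case $a<1$.

### 5.2. Conclusions

The entropy principle for likelihoods extends to conditional equations, with different roles for the two entropies. The entropy of the regression functions sets the size of the error. The entropy of the inhomogeneity changes the divergence in which the error is measured. In regular problems this change vanishes locally. At a sharp edge of the error law it changes the exponent of the minimax rate.

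## Appendix A. Technical conditions

(**C**) The sets $M(\vartheta)$ are convex. Their members and the working laws are dominated by one $\sigma$-finite measure $\mu$.

(**S1**) $Y_i=\theta_o(x_i)+e_i$ with $\theta_o\in\Theta$. The $e_i$ are independent and symmetric about zero. For some $\sigma\in\mathcal S$ and all $i$, we have $|e_i|\le\sigma(x_i)$ almost surely, and (9) holds.

(**S2**) The functions in $\Theta$ are bounded by a constant $K$. In the maximum norm over the design, $\log N(r,\Theta)\le Kr^{-w}$ and $\log N(r,\mathcal S)\le Kr^{-v}$ for $0<r\le1$.

(**S3**) The design is the regular grid of $n$ points in $[0,1]^p$. The class $\Theta$ is a Hölder ball of order $p/w$ centred at 0. The class $\mathcal S$ consists of the functions with values in $[1/2,2]$ in a Hölder ball of order $p/v$ centred at the constant 1. Both radii are fixed and positive.

Condition (**S3**) implies (**S2**) by the classical entropy bound for Hölder balls. The errors in theorem 4(*ii*) satisfy (**S1**) with $c_o=1/8$.

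## Appendix B. Proofs

We use repeatedly that $f/(1+f)\ge f-2f^2$ for $f\ge-1/2$. Also, for bounded $h$,

$$|Rh-Ph|\le2H(P,R)(Ph^2)^{1/2}+\|h\|_\infty H^2(P,R). \tag{14}$$

This follows from the identity $r-p=2\sqrt p(\sqrt r-\sqrt p)+(\sqrt r-\sqrt p)^2$ for the densities.

Total variation distance is at most $H$, and $H^2$ is jointly convex and subadditive over products. We need Assouad's lemma in the following form (Tsybakov, 2009, ch. 2). If laws indexed by $\{0,1\}^d$ are within total variation $1/2$ whenever their indices differ in one coordinate, then every estimator has maximal expected Hamming error at least $d/4$.

*Proof of proposition 1.* Take $P'\in M(\vartheta)$ and $Q$ in the second set. Put $h_1=H(P,P')$, $h_2=H(P',Q)$ and $x=h_2^2+\rho h_1^2$.

(*i*) We have $\alpha^\top m=(P-P')\alpha^\top B+(P'-Q)\alpha^\top G'$. The $L_2(P')$ norm of $\alpha^\top G'$ exceeds its $L_2(P)$ norm by at most $h_1$. Hence (14) and the Cauchy–Schwarz inequality give

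$$|\alpha^\top m|\le2\{x\,\alpha^\top(U+\Omega/\rho)\alpha\}^{1/2}+2h_1^2+2h_1h_2+h_2^2 .$$

The last three terms sum to at most $3x/\rho$. So either the first term or $3x/\rho$ is at least $|\alpha^\top m|/2$. Since $|\alpha^\top m|\le1$, the claim follows.

(*ii*) Reflection about $\vartheta+\Delta$ fixes $Q$ and shifts $P'$ by $2\Delta$. Thus $H(P',P'^{+2\Delta})\le2h_2$, and so $H(P,P^{+2k\Delta})\le2h_1+2kh_2$. It follows that $\rho H^2(P,P^{+2k\Delta})\le8x$. Since $H^2\le2$, the claim follows. ∎

*Proof of theorem 1.* Condition first on the split and on the observations in $N_1$. If $\theta_o\in\Theta_k$, then (4) gives $Ee^{\ell_{j'k}}\le1$ for every $j'$. Markov's inequality and a union bound over $(j',k)$ show that $l(\theta_o)\ge-t$, except with probability $e^{-t}$.

For the fixed $j$, (5) gives $Ee^{-\ell_{jk}}\le\exp(-\hat\rho\sum_{N_2}P_i\hat g_i)$. Hence, except with probability $e^{-t}$,

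$$\ell_{jk}\ge\hat\rho\sum_{i\in N_2}P_i\hat g_i-d_k-t\quad\text{for all }k. \tag{15}$$

Now remove the conditioning. Fix a multiplier, and put $z_i=g_i-3g_i^2$ and $\xi_i=I(i\in N_1)$. Since $z_i^2\le2g_i^2$ and $e^z\le1+z+z^2$ for $|z|\le1$,

$$e^{z_i}\le1+g_i-g_i^2,\qquad e^{-z_i}\le1-g_i+5g_i^2,\qquad e^{-P_ig_i}\le1-P_ig_i+P_ig_i^2 .$$

Averaging over $Y_i$ and $\xi_i$ yields

$$E\exp\{\xi_iz_i(Y_i)-(1-\xi_i)P_ig_i\}\le1,\qquad E\exp\{-\xi_iz_i(Y_i)\}\le\exp\{-\tfrac12P_i(g_i-5g_i^2)\}.$$

Therefore, except with probability $2e^{-t}$, the following hold for all $k$ and all non-null $\lambda\in\Lambda_{jk}$:

$$\sum_{N_2}P_ig_i\ge\sum_{N_1}z_i(Y_i)-V_\lambda-d_k-t, \tag{16}$$

$$\sum_{N_1}z_i(Y_i)\ge\frac12\sum_{i=1}^nP_i(g_i-5g_i^2)-V_\lambda-d_k-t. \tag{17}$$

Combine (15), (16) at $\hat\lambda$, the definition of $\hat\lambda$, and (17). Using $\rho\le1$, we obtain

$$\ell_{jk}\ge S(\hat\lambda)-2(d_k+t)\ge\sup_\lambda S(\lambda)-1-2(d_k+t)\ge\Gamma(j,k)-1-3(d_k+t).$$

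These steps are trivial for the null multiplier. This proves the bound on $l(\theta)$, and (7) follows from $l(\hat\theta)\ge-t-1$. ∎

Lemmas 1 and 2 are used for theorems 2 and 3.

**Lemma 1**

*We have $\omega_\rho(R;M,M')\le2\omega_\rho(P;M,M')+2\rho H^2(P,R)$ and $\omega_\rho(P;M,M')\le3\omega_\rho(P;M',M)$.*

*Proof.* Each inequality is trivial if the divergence on its right equals $\rho$. Otherwise use $H^2(R,P')\le2H^2(R,P)+2H^2(P,P')$ for the first, and $H^2(P,P')\le2H^2(P,Q)+2H^2(Q,P')$ for the second. ∎

**Lemma 2**

*Let $M$ and $M'$ be convex sets of laws dominated by $\mu$, let $P\ll\mu$, and let $0<\rho\le1$. There are functions $f$ and $g$, bounded by $1/8$, such that $Qf\le0$ for $Q\in M'$ and $P'\{f/(1+f)\}\ge\rho P'g$ for $P'\in M$. Moreover, for every law $R$,*

$$R(g-5g^2)\ge\frac{\omega_\rho(R;M,M')}{800\rho}-2H^2(P,R).$$

*Proof.* Put $\kappa=1/100$ and $\omega=\omega_\rho(P;M,M')$. For $\phi,\chi\in L_\infty(\mu)$ bounded by $\kappa$, define

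$$F(\phi,\chi;P',Q)=(P'-Q)\phi-4(P'+Q)\phi^2+\rho\{(P-P')\chi-50P\chi^2\}.$$

For given $P'$ and $Q$, choose $\phi=\kappa(p'-q)/(p'+q)$ and $\chi=\kappa(p-p')/(p+p')$, where lower case letters denote densities. Since $\int(p-q)^2/(p+q)\,d\mu\ge H^2(P,Q)$, this choice gives $F\ge\kappa\omega/2$.

The set of pairs $(\phi,\chi)$ is convex and weak\* compact. The function $F$ is concave and weak\* upper semicontinuous in $(\phi,\chi)$, and affine in $(P',Q)$. Under these conditions the maximum and infimum may be interchanged (Fan, 1953). So a single pair $(\phi,\chi)$ satisfies $F\ge\kappa\omega/2$ for all $P'\in M$ and $Q\in M'$.

Let $\beta=\sup_{Q\in M'}Q\phi$, and set

$$f=\phi-\beta,\qquad g=\chi-P\chi+m,\qquad m=50P\chi^2+\frac{\kappa\omega}{2\rho}\le\kappa .$$

Then $Qf\le0$ on $M'$, $|f|\le2\kappa$ and $|g|\le3\kappa$. In the inequality $F\ge\kappa\omega/2$, use $Q\phi^2\ge(Q\phi)^2$ and let $Q\phi\to\beta$. This gives

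$$P'(f-2f^2)\ge P'\phi-\beta-4P'\phi^2-4\beta^2\ge\rho P'g .$$

Next, $Pg=m$ and $Pg^2\le P\chi^2+m^2\le0.03m$. For $h=g-5g^2$ we thus have $Ph\ge0.85m$, $Ph^2\le0.04m$ and $|h|\le0.04$. By (14),

$$Rh\ge Ph-Ph^2-1.04H^2(P,R)\ge\frac\omega{400\rho}-1.04H^2(P,R).$$

Lemma 1 completes the proof. ∎

*Proof of theorem 2.* For each $\eta$ and each $\rho=2^{-m}$, $m\ge0$, apply lemma 2 to $(P_i^\eta,M_{ji},M_{ki})$ for every $i$. Give the resulting multiplier the weight $V_\eta+m+1$. Since $\rho(m+1)\le1$, taking the supremum over $\eta$ gives

$$\Gamma(j,k)\ge\frac1{1600}\sum_i\omega_\rho(P_i;M_{ji},M_{ki})-2\rho V-2 .$$

Now (7) gives (8) for dyadic $\rho$. As $\omega_\rho$ is non-decreasing in $\rho$, rounding $\rho$ upwards gives the general case. ∎

*Proof of theorem 3.* (*i*) Put $\rho=d/V$. Apply theorem 2 with singleton cells of weight $d\log2$ and the single working law $(P,\ldots,P)$. By lemma 1, each wrongly estimated design point contributes at least $\omega/6-\rho H^2(P_i,P)$ to the left side of (8). So there are at most $C(d+t)/\omega$ such points, with probability at least $1-4e^{-t}$. Integration over $t$ gives the upper bound.

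If $n\omega<d/8$, then $\omega<\rho$. Hence there are $P'\in M(0)$ and $Q\in M(1)$ with

$$H^2(P',Q)+\rho H^2(P,P')\le d/(8n).$$

Both laws are within squared Hellinger distance $V/n$ of $P$. Use $P'$ on the zero blocks and $Q$ on the others. Changing one block changes the joint law by at most $1/8$ in $H^2$, so Assouad's lemma applies.

(*ii*) Fix $s$ and drop the superscript. Let $A$ be a random subset of a block that contains each point independently with probability $\pi$. Let $P_A$ be the product law that uses $P$ on $A$ and $R$ elsewhere. Put $L_A=dP_A/d\bar P^{\otimes N}$, whose mean over $A$ is 1.

Under the joint law of $A$ and a sample from $P_A$, we have $E\log L_A\le NJ$ and $E(\log L_A)_-\le1$. With $x=32(NJ+1)$, Markov's inequality gives $\Pr(\log L_A>x)\le1/32$.

Draw $K=\lceil256e^x\rceil$ independent sets $A_1,\ldots,A_K$. Split each $L_{A_m}$ according to whether it exceeds $e^x$. The lower part has variance over $A_m$ at most $e^x$, and the upper part has expected integral at most $1/32$. Consequently,

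$$E\Big\|\frac1K\sum_mP_{A_m}-\bar P^{\otimes N}\Big\|_{TV}\le\frac12\sqrt{e^x/K}+\frac1{32}\le\frac1{16}.$$

By Chebyshev's inequality, the expected fraction of sets whose size is outside $[\pi N/2,2\pi N]$ is at most $4/(\pi N)\le1/16$. Replace these by a fixed set of admissible size. Some realization of the resulting list gives a mixture within total variation $1/8$ of $\bar P^{\otimes N}$.

The mixtures for $s=0$ and $s=1$ are then within $1/8+1/4+1/8=1/2$ of each other. Choose from the lists independently in each block and apply Assouad's lemma. The family has at most $(2K)^d\le\exp\{C(d+nJ)\}$ members. ∎

In the remaining constructions, we put $f_i=g_i=0$ when $\gamma_i=0$. Otherwise, unless both cases are described, we assume that $I_{ji}$ lies above $I_{ki}$ and write $c_i$ for the lower endpoint of $I_{ji}$. The other case is the mirror image.

**Lemma 3**

*In the symmetric model, let $b,\rho\in(0,1]$ and let $\tilde\sigma$ be any function. For each $(j,k)$ there is a multiplier $(f,g,\rho)$, depending only on these quantities and the two cells, with the following property. Suppose* (**S1**) *holds, $\theta_o\in\Theta_j$, the radius of $\Theta_j$ is at most $b$, and $\max_i|\tilde\sigma(x_i)-\sigma(x_i)|\le b$. Then*

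$$\rho P_i(g_i-5g_i^2)\ge c\,\delta_i^2b_i^{a-2},$$

*where $\delta_i=\min(\gamma_i,\sqrt\rho)$ and $b_i=\max(b,\delta_i/\sqrt\rho)$.*

*Proof.* Fix $i$. Put $u=(\tilde\sigma(x_i)-2b_i)_+$ and $s=\delta_i/(6b_i)\le\sqrt\rho/6$. Let $\psi$ be the odd non-decreasing function with $\psi(z)=\min\{1,(z-u)_+/(6b_i)\}$ for $z\ge0$. With $z=y-c_i$, define

$$B=\psi(z+\delta_i)-\psi(z)\in[0,s],\qquad f_i=\frac s4\psi(z+\delta_i),\qquad\rho g_i=\frac s4B-2f_i^2 .$$

Then $|g_i|\le1/144$. A law symmetric about a point at or below $c_i-\delta_i$ gives $\psi(z+\delta_i)$ a non-positive mean, which proves (4). A law symmetric about a point at or above $c_i$ gives $\psi(z)$ a non-negative mean, which proves (5).

Under $P_i$, both $z$ and $z+\delta_i$ lie in $[-\sigma(x_i),\sigma(x_i)+3b_i]$, and $\sigma(x_i)+3b_i\le u+6b_i$. So $\psi$ is not truncated on this range. We claim that $B\ge s|\psi(z+\delta_i)|$ there:

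- If $z\ge u$ or $z+\delta_i\le-u$, then $B=s$.
- If $z<u<z+\delta_i$, then $\psi(z)\le0$, so $B\ge\psi(z+\delta_i)$.
- In the remaining case, $\psi(z+\delta_i)=0$.

It follows that $\rho g_i\ge sB/8\ge0$ almost surely, and hence $g_i-5g_i^2\ge g_i/2$.

If $u=0$, then $B=s$ almost surely. If $u>0$, the event $e_i\ge\sigma(x_i)-b_i$ implies $z\ge u$, and again $B=s$. By (9), $\rho P_i(g_i-5g_i^2)\ge c_os^2b_i^a/16$. ∎

*Proof of theorem 4(i).* Use the multipliers of lemma 3 for all $b=2^{-l}$ and $\rho=2^{-m}$ with $l,m\ge0$, and all $\tilde\sigma$ in a minimal $b$-net of $\mathcal S$. Give them the weights $\log N(b,\mathcal S)+l+m+2$.

For the analysis, round $\epsilon_n$ and $n^{-1/(a+v^*)}$ down to dyadic numbers $r\le b$. Put $\rho=(r/b)^2$ and $t=r^{-w}$. Then

$$D\asymp r^{-w}\asymp\rho b^{-v^*}\asymp n\rho b^a .$$

On the event (10), lemma 3 therefore gives $\sum_i\delta_i^2b_i^{a-2}\le Cn\rho b^a$.

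If $r\le\gamma_i\le\sqrt\rho$, the $i$th term equals $\rho b^a(\gamma_i/r)^a$, which is at least $\rho b^a\gamma_i/r$. These $\gamma_i$ thus sum to at most $Cnr$.

For the larger gaps, use the multiplier whose parameters $b$ and $\rho$ both equal 1. It gives $\sum_i\min(\gamma_i,1)^2\le CD$. Since the $\gamma_i$ are bounded,

$$\sum_{\gamma_i>\sqrt\rho}\gamma_i\le CD/\sqrt\rho\le Cnrb^{a-1}\le Cnr .$$

By (11), the loss is at most $Cr$, except with probability $4\exp(-r^{-w})$. As the loss is bounded, the result follows.

For the upper bound in remark 2, take $t=\log n$, $b\asymp n^{-1/(a+v)}$, $\rho\asymp b^v\log n$ and $r=b\sqrt\rho$. Then $D\asymp\log n\asymp\rho b^{-v}\asymp n\rho b^a$, and the same argument applies. ∎

The next lemma shows that a small random perturbation of the scale makes the information about location finite.

**Lemma 4**

*Let $1\le a<2$, $0<b\le1/4$ and $kb^a\le K$. Let $T$ have density $\nu(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and let $Z_1,\ldots,Z_k$ have density $q_a$, all independent. Suppose $|u_i|\le\phi_i\le1$, and that $\sigma_i=s_i+bT\phi_i$ always lies in $[1/2,2]$. Let $Q_\Delta$ be the law of the vector $Y=(\Delta u_i+\sigma_iZ_i)_{i\le k}$. Then*

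$$H^2(Q_\Delta,Q_0)\le C\Delta^2/b^2,$$

*where $C$ depends only on $a$ and $K$.*

*Proof.* Suppose first that $a>1$. Then $q_a$ is absolutely continuous, and

$$\zeta(z)=-q_a'(z)/q_a(z)=(a-1)\,\mathrm{sign}(z)/(1-|z|)$$

is integrable under $q_a$, with $EZ_i\zeta(Z_i)=1$. The scores for $\Delta$ and $T$ of the conditional density of $Y$ given $T$ are

$$W=\sum_i\frac{u_i\zeta(Z_i)}{\sigma_i},\qquad W^*=b\sum_i\frac{\phi_i\{Z_i\zeta(Z_i)-1\}}{\sigma_i}.$$

By Fubini's theorem, the density of $Q_\Delta$ is absolutely continuous in $\Delta$, with score $E(W\mid Y)$. Since $\nu$ vanishes at $\pm1$, integration by parts in $T$ gives

$$E(W^*\mid Y)=-E\{(\nu'/\nu)(T)\mid Y\}. \tag{18}$$

Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_2=\zeta I(|z|>1-b)$. Direct integration shows that

$$E\zeta_1^2(Z_i)\le\frac{2b^{a-2}}{2-a},\qquad E|\zeta_2(Z_i)|=ab^{a-1}.$$

Split $W=W_1+W_2$ accordingly. Put

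$$W_2^*=b\sum_i\phi_iZ_i\zeta_2(Z_i)/\sigma_i,\qquad W_1^*=W^*-W_2^*.$$

Given $T$, the terms of $W_1$ are independent and centred, so $EW_1^2\le Ckb^{a-2}\le C/b^2$. Given $T$, the variable $W_1^*$ has variance at most $Ckb^a$. Its conditional mean is minus that of $W_2^*$, and so is at most $2akb^a$ in absolute value. Hence $EW_1^{*2}\le C$.

As $\nu$ has finite Fisher information, (18) now shows that $E(W_2^*\mid Y)$ has $L_2$ norm at most $C$. All terms of $W_2^*$ are non-negative, and $|Z_i|\ge1/2$ whenever $\zeta_2(Z_i)\ne0$. Therefore $|W_2|\le2W_2^*/b$.

It follows that the Fisher information $E\{E(W\mid Y)^2\}$ is at most $C/b^2$, uniformly in $\Delta$. Integrating the derivative of the square root of the density proves the claim.

The constant stays bounded as $a\downarrow1$, and $q_a\to q_1$ in $L_1$. The case $a=1$ follows by taking this limit with $k$ and $b$ fixed. ∎

*Proof of theorem 4(ii).* Put $h_1=\epsilon_n^{w/p}$. Choose of the order of $h_1^{-p}$ disjoint cubes of side $h_1$. On each, place a rescaled smooth bump $0\le\psi_m\le1$ that equals 1 on the concentric cube of half the side. For a small constant $c_1$, all the functions

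$$\theta_\iota=c_1\epsilon_n\sum_m\iota_m\psi_m,\qquad\iota_m\in\{0,1\},$$

belong to $\Theta$. Since $nh_1^p\to\infty$, each inner cube contains of the order of $nh_1^p$ design points. By Assouad's lemma, it suffices to find a prior on $\mathcal S$ under which changing one $\iota_m$ changes the marginal law of the data by at most $1/2$ in $H$.

If $v\le w$, take $\sigma\equiv1$. Integrating separately within and beyond distance $2|\Delta|$ of the endpoints gives $H^2(q_a,q_a(\cdot-\Delta))\le C|\Delta|^a$. The squared distance between neighbouring laws is thus at most $Cnh_1^p(c_1\epsilon_n)^a=Cc_1^a$, which is small.

Now let $v>w$. Put

$$b_n=n^{-1/(a+v)},\qquad h_2=b_n^{v/p},\qquad b=c_2b_n .$$

Then $h_2\le h_1$ and $\epsilon_n^{2+w}=b_n^{2+v}$. Let $\phi_l(x)=\phi(x/h_2-l)$, $l\in\mathbb Z^p$, be a smooth non-negative partition of unity, with $\phi$ supported in $(-1,1)^p$. Take

$$\sigma=1+b\sum_lT_l\phi_l ,$$

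with independent $T_l$ of density $\nu$. For small $c_2$, every such $\sigma$ lies in $\mathcal S$. The support of each $\phi_l$ contains at most $Cnh_2^p=Cb_n^{-a}$ design points.

Divide the indices $l$ into $2^p$ classes according to $l\bmod2$. Within a class, the supports are disjoint. Add the perturbation $c_1\epsilon_n\psi_m=\sum_lc_1\epsilon_n\psi_m\phi_l$ in $2^p$ stages, one class at a time.

At each stage, condition on the $T_l$ of the other classes. The groups of observations in the supports of the current class are then independent of each other and of the remaining observations. At most $C(h_1/h_2)^p$ groups are affected. After subtracting the current regression values, lemma 4 applies to each of them, with $\Delta=c_1\epsilon_n$, $\phi_i=\phi_l(x_i)$ and $u_i=\psi_m(x_i)\phi_l(x_i)$.

By subadditivity and convexity, the squared Hellinger distance for one stage is at most

$$C\Big(\frac{h_1}{h_2}\Big)^p\frac{c_1^2\epsilon_n^2}{b^2}=C\frac{c_1^2}{c_2^2}\,\frac{\epsilon_n^{2+w}}{b_n^{2+v}}=C\frac{c_1^2}{c_2^2}.$$

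Choose $c_1$ small and apply the triangle inequality over the stages. This proves (*ii*).

The lower bound in remark 2 is the same argument with $w=0$, $h_1=1$ and the single function $\psi_1\equiv1$. ∎

*Proof of* (12). For $A\in\mathcal A$ and $\rho=2^{-m}$, put $\alpha=\rho/10$ and use the weight $\log|\mathcal A|+m+1$. Let $c_i'$ be the endpoint of $I_{ki}$ that faces $I_{ji}$. Let $B_i$ be the gap between the two intervals, taken open on the left and closed on the right.

For $i\notin A$, put $f_i=g_i=0$. For $i\in A$ with $\gamma_i>0$, put

$$f_i=\pm\alpha\{\tau-I(y\le c_i')\},\qquad g_i=\{I(y\in B_i)-2\alpha\}/10,$$

with the plus sign when $I_{ji}$ lies above $I_{ki}$. Monotonicity of distribution functions gives (4). It also gives $Pf_i\ge\alpha P(B_i)$ for $P\in M_{ji}$, and hence (5).

For $i\in A$ we have $P_i(g_i-5g_i^2)\ge m_i/20-\alpha/4$. So (10) yields

$$\sum_{i\in A}m_i\le C(\rho|A|+\log|\mathcal A|+D/\rho).$$

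If $D\le|A|$, choose $\rho\asymp\sqrt{D/|A|}$. Otherwise (12) is trivial. ∎

*Proof of* (13). Let $\psi(z)=\max\{-1,\min(1,z)\}$. Every affine function $Z$ of a response whose law lies in some $M(\vartheta)$ satisfies $\|Z\|_q\le(K+1)\|Z\|_2$. The Paley–Zygmund inequality then gives $E|\psi(Z)|^q\ge c\min(1,\|Z\|_2^q)$. Since $\psi(z)\le\min(1,z+|z|^q)$, there is a constant $C_0=C_0(q,K)$ such that

$$EZ\le0\quad\Longrightarrow\quad E\psi(Z)\le C_0E|\psi(Z)|^q . \tag{19}$$

Fix $s\in\mathcal S$ and $\rho=2^{-m}$, with weight $\log|\mathcal S|+m+1$. For a small constant $\kappa$, put

$$\beta=\kappa u_i^{1/(q-1)},\qquad\alpha=\kappa\min(\rho,u_i/\beta),\qquad Z=\beta(y-c_i)/s_i,\qquad Z'=Z+\beta u_i .$$

Define

$$f_i=\alpha\{\psi(Z')-C_0|\psi(Z')|^q\},\qquad\rho g_i=f_i-2f_i^2-\alpha\{\psi(Z)+C_0|\psi(Z)|^q\}.$$

Both functions are bounded by $C\kappa$. Applying (19) to $Z'$ gives (4), and applying it to $-Z$ gives (5).

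Pointwise, we have

$$|\rho g_i-\alpha\beta u_i|\le C\alpha(|Z|^q+|Z'|^q)+C\alpha^2Z'^2 .$$

If $s_i\ge\sigma_i+2r$, the $L_q(P_i)$ norms of $Z$ and $Z'$ are at most $C\beta$. The right side then has mean at most

$$C\alpha\beta^q+C\alpha^2\beta^2\le C\kappa\,\alpha\beta u_i .$$

Also $P_ig_i^2\le C\kappa P_i|g_i|$. For $\kappa$ small enough, it follows that

$$\rho P_i(g_i-5g_i^2)\ge\tfrac12\alpha\beta u_i\ge c\min\{u_i^2,\ \rho u_i^{q/(q-1)}\}.$$

Now (10) gives (13) for dyadic $\rho$, and rounding $\rho$ upwards gives the general case. ∎
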